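# Deterministic NA Time Series and Their k-Nearest Neighbor Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional data are often obtained by cutting one time series into yearly curves, after which the k-nearest neighbor (kNN) method forecasts each year from the previous one. We ask how accurate such a forecast can be when the series is stationary and negatively associated (NA). Linear forecasts explain at most half of the variance, and no bounded continuous function of finitely many past values forecasts a nonconstant series exactly. Nevertheless, an NA series can be deterministic. Take any stationary Gaussian sequence whose autocorrelations at positive lags are nonpositive and sum to more than −1/2, and round it to any fixed precision. The same readings come from a stationary NA sequence in which each term determines all the others. We also characterize the full-branch maps that generate a stationary NA sequence with a nonatomic, fully supported marginal law: tan x does, and −tan x does not. In an explicit example, kNN forecasts based on n unrounded curves have error $O_P(k/n)$ whenever $k=o(n)$. The main tool is a Gaussian negative correlation inequality for increasing functions that share variables.

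**Keywords:** NA samples; functional time series; k-nearest neighbor estimator; deterministic process; correlation inequality

**MSC:** 62G08; 62M20; 60E15; 37A50

## 1. Introduction

Functional data analysis treats a whole curve as one observation [1,2]. A common source of curves is a strictly stationary real sequence $\{Z_t,t\in\mathbb Z\}$ cut into blocks of length $L$. For $1\le s\le L$, put

$$\chi_j=(Z_{(j-1)L+1},\dots,Z_{jL}),\qquad Y_j=Z_{jL+s}.$$

Forecasting the next block then leads to the regression model

$$Y_j=m(\chi_j)+\epsilon_j,\qquad E(\epsilon_j\mid\chi_j)=0. \tag{1}$$

Burba et al. [3] and Kudraszow and Vieu [4] studied functional kNN regression for independent samples. Hu et al. [5] considered NA samples. They simulated from a Gaussian NA moving average, and they applied model (1) with $L=12$ to monthly sea surface temperatures.

Following Joag-Dev and Proschan [6], the sequence $\{Z_t\}$ is NA if

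$$\operatorname{Cov}\big(f(Z_t,t\in A),\,g(Z_t,t\in B)\big)\le0$$

for all disjoint finite sets $A,B$ and all bounded Borel functions $f,g$ that are nondecreasing in each coordinate. In model (1), $Y_j$ is a coordinate of $\chi_{j+1}$, so the pairs $(\chi_j,Y_j)$ cannot be NA unless the series is constant. We therefore impose NA on the series, which makes the curves NA. The setting of [5] then raises a question: **how much of its own future can an NA series reveal, and can the error in (1) vanish?**

Earlier work suggests that it cannot vanish. Stationary NA sequences obey ergodic and central limit theorems under mild conditions (Newman [7]). Došlá and Anděl [8] showed that nonpositive autocorrelations force a linear process representation. The closest work is that of Alishahi et al. [9], who proved that Gaussian NA sequences and stationary binary NA sequences have trivial tail σ-fields. Such sequences, if nonconstant, are not determined by their past.

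We show that the error can vanish, and we identify the full-branch maps for which this happens. We know of no earlier nonconstant stationary NA sequence that is deterministic.

Our constructions store other observations in the low-order digits of the present one. This device is classical. It underlies the non-mixing autoregression of Andrews [10], which is positively associated, and it is related to the approximation of independent pairs by completely dependent ones [11]. The new step is to preserve negative association of the whole sequence.

To define the forecast, fix a norm on $\mathbb R^L$ and let $H_{n,k}$ be the $k$-th smallest of the distances $\|\chi_j-\chi_{n+1}\|$, $1\le j\le n$. A kNN forecast is any average

$$\hat Y_{n+1}=\sum_{j=1}^n w_jY_j,\qquad w_j\ge0,\quad \sum_jw_j=1,\quad w_j=0\ \text{ if }\ \|\chi_j-\chi_{n+1}\|>H_{n,k}. \tag{2}$$

This includes the kernel-weighted estimator of [3–5] whenever its denominator is nonzero.

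Section 2 states the results and Section 3 gives examples. The proofs are in Section 4, and Section 5 lists remaining questions.

## 2. Assumptions and Main Results

Throughout, "stationary" means strictly stationary, $\Phi$ is the standard normal distribution function, and $\{\xi_t\}$ are independent standard normal variables. Each result specifies which of the following assumptions it uses.

**Assumption 1.** $\{b_t\}$ is a stationary Gaussian sequence with standard normal marginals. Its autocorrelations satisfy $\rho_k\le0$ for $k\ge1$ and $\sum_{k\ge1}\rho_k>-1/2$.

**Assumption 2.** $T$ is a *full-branch map*, in the following sense.

(i) There are open intervals $\Delta_i$, indexed by a set $\mathbb I$ of at least two consecutive integers, such that $\Delta_{i+1}$ begins where $\Delta_i$ ends and the closures cover $\mathbb R$.

(ii) $T$ is defined on $\bigcup_i\Delta_i$ and maps each $\Delta_i$ homeomorphically onto $\mathbb R$.

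(iii) Distinct points whose forward orbits are defined for all times visit different sequences of intervals.

**Remark 1.** A Gaussian sequence is NA exactly when its correlations are nonpositive [6], and stationarity then gives $\sum_{k\ge1}\rho_k\ge-1/2$. Thus Assumption 1 excludes only the boundary case, and it allows independent sequences. Assumption 2 also covers maps of $(0,1)$, after an increasing change of variable.

The first theorem collects three elementary obstacles to forecasting.

**Theorem 1.** *Let $\{Z_t\}$ be a stationary NA sequence with nondegenerate marginal law.*

*(i) If $EZ_0^2<\infty$, every affine function $\ell$ of $L$ of the variables $Z_{-1},Z_{-2},\dots$ satisfies*

$$E(Z_0-\ell)^2\ge\frac{L+2}{2L+2}\operatorname{Var}Z_0 .$$

*The constant is attained for $Z_t=\xi_t-\xi_{t+1}$.*

*(ii) There is no $p\ge1$ and no bounded continuous $m:\mathbb R^p\to\mathbb R$ with $Z_{p+1}=m(Z_1,\dots,Z_p)$ a.s.*

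*(iii) If the marginal law has no atoms, the Kolmogorov–Sinai entropy of the sequence, in natural logarithms, is at least 1.*

The next two theorems are the main results.

**Theorem 2.** *Under Assumption 1, fix any $\delta>0$. There exist a Borel set $\mathcal E\subset\mathbb R$ of full Lebesgue measure, a homeomorphism $T:\mathcal E\to\mathcal E$ and, on an extension of the probability space, an $\mathcal E$-valued stationary NA sequence $\{Z_t\}$ with standard normal marginals, such that*

$$\lfloor Z_t/\delta\rfloor=\lfloor b_t/\delta\rfloor\quad\text{and}\quad Z_{t+1}=T(Z_t)\qquad\text{for all }t\in\mathbb Z .$$

*In particular, $\epsilon_j=0$ in model (1) for all $L$ and $s$.*

**Remark 2.** Each $Z_t$ generates the σ-field of the entire sequence. The same holds for the bounded stationary NA sequence $\{\Phi(Z_t)\}$. Remark 2.10 in the arXiv version of [9] states, without proof, that bounded stationary NA sequences have trivial tails. Theorem 2 disproves that remark. The theorems proved in [9] are unaffected.

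**Theorem 3.** *Under Assumption 2, the following are equivalent.*

*(a) There is a stationary NA sequence with $Z_{t+1}=T(Z_t)$ a.s. whose marginal distribution function is continuous and strictly increasing.*

*(b) $\mathbb I=\mathbb Z$, and $T$ is increasing on every $\Delta_i$.*

Thus negative dependence requires *increasing* branches, with no first or last branch. The construction behind Theorem 3 also gives a rate for the kNN forecast.

**Theorem 4.** *Let*

$$b_t=\xi_t-\theta\xi_{t+1},\qquad 0<\theta<1,\qquad 0<\delta\le\frac{\theta(1-\theta)}{4(1+\theta^2)} . \tag{3}$$

*There is a stationary NA sequence $\{Z_t\}$ with the marginal law of $b_t$ and with $\lfloor Z_t/\delta\rfloor=\lfloor b_t/\delta\rfloor$ for all $t$, for which the following holds. For fixed $L$ and $s$, and any $k_n\ge1$ with $k_n/n\to0$, the forecast (2) satisfies*

$$\hat Y_{n+1}-Y_{n+1}=O_P(k_n/n).$$

The regression operator in [5] is assumed bounded and Hölder continuous. By Theorem 1(ii), this rules out zero error. However, it gives no universal lower bound on the relative error.

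**Corollary 1.** *For all $L$, $s$ and $\eta>0$, there is a nondegenerate stationary NA sequence with finite variance for which the operator $m$ in (1) is bounded and Lipschitz, and $E\epsilon_j^2\le\eta\operatorname{Var}Y_j$. The Lipschitz constant may depend on $\eta$.*

## 3. Examples

### 3.1. The Gaussian Moving Average

The sequence (3) has the tridiagonal covariance matrix used in the simulation of [5], where $\theta=0.4$. For this value, the bound on $\delta$ exceeds $0.05$.

Taking $\delta=0.01$, we can therefore alter that sequence without changing its values rounded down to two decimals, its marginal law, its stationarity or its negative association. After the alteration, the kNN forecast has error $O_P(k/n)$, while every fixed linear forecast still leaves at least half of the variance unexplained. The gain requires the unrounded observations.

### 3.2. Classical Maps

Both $\tan x$ and $-\tan x$ satisfy Assumption 2 with $\Delta_i=(i\pi-\pi/2,\,i\pi+\pi/2)$. To check (iii), let $d_t$ be the distance at time $t$ between two orbits that visit the same intervals. Then $d_t<\pi$ and $d_{t+1}\ge2\tan(d_t/2)$ for all $t$, which forces $d_0=0$.

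By Theorem 3, the recursion $Z_{t+1}=\tan Z_t$ has a stationary NA solution with a nonatomic, fully supported marginal law. The recursion $Z_{t+1}=-\tan Z_t$ has none. Neither do the doubling map, the tent map, the logistic map $4x(1-x)$ or the Gauss continued fraction map on $(0,1)$.

## 4. Proof of Theorems

NA is preserved by independent unions, by nondecreasing functions of disjoint blocks, and by convergence of finite-dimensional distributions; see [6] and [12, Chapter 1]. We also need three lemmas.

Call $h:\mathbb R\to\mathbb R$ *$\eta$-increasing* if $h(u)\le h(v)$ whenever $v\ge u+\eta$.

**Lemma 1.** *Let $D$ be standard normal. Let $h$ be bounded, Borel and $\eta$-increasing, with $0<\eta\le4/5$. If $w$ is odd and nondecreasing and $E|w(D)|<\infty$, then $E[h(D)w(D)]\ge0$.*

**Proof of Lemma 1.** We have $Ew(D)=0$, and the indicators $1\{h>c\}$ are $\eta$-increasing. Integrating over level sets, we may assume that $h$ takes values in $\{0,1\}$ and that $w(d)=\operatorname{sign}(d)1\{|d|>a\}$ with $a\ge0$. The expectation is then

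$$\int_a^\infty\big(h(d)-h(-d)\big)\,d\Phi(d).$$

The integrand is nonnegative for $d\ge\eta/2$. Suppose that it is negative at some $d_0>a$, since otherwise there is nothing to prove. Then $a<\eta/2$, $h(-d_0)=1$ and $h(d_0)=0$. Hence $h(d)=1$ and $h(-d)=0$ for all $d\ge\eta$. The integral is therefore at least

$$P(D>\eta)-P(0<D<\eta/2)\ge\frac12-\frac{3\eta}{2\sqrt{2\pi}}>0 .\qquad\square$$

**Lemma 2** (Gaussian interpolation; see [13,14]). *Let $(X,X')$ and $(V,V')$ be independent centered Gaussian vectors in $\mathbb R^q\times\mathbb R^q$, with $X\overset d=V$ and $X'\overset d=V'$. Put $(W_\tau,W'_\tau)=\sqrt\tau(X,X')+\sqrt{1-\tau}(V,V')$. For bounded smooth $F,G$ with bounded derivatives,*

$$EF(X)G(X')-EF(V)G(V')=\sum_{i,k}\big(EX_iX'_k-EV_iV'_k\big)\int_0^1E\big[\partial_iF(W_\tau)\,\partial_kG(W'_\tau)\big]\,d\tau .$$

In particular, lowering cross-covariances cannot increase $Ef(X)g(X')$ when $f,g$ are nondecreasing. By mollification, this comparison holds for bounded Borel $f,g$ if $X$ and $X'$ each have a density.

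Now let $R$ be a symmetric $q\times q$ matrix with nonnegative entries and zero diagonal. Write $e_1,\dots,e_q$ for the standard basis and put

$$r_j=\sum_{i<j}R_{ij}e_i .$$

A nondecreasing $f:\mathbb R^q\to\mathbb R$ is *$\varepsilon$-dominated at $j$* if

$$f(x+ue_j)\le f(x+\varepsilon r_j)\qquad\text{for all }x\in\mathbb R^q,\ u\in\mathbb R .$$

In words, any change in coordinate $j$ is outweighed by a small increase in earlier coordinates. A nondecreasing function that ignores $x_j$ is dominated at $j$. For diagonally dominant covariances, the next lemma therefore extends the Gaussian theorem of [6] to functions with shared variables.

**Lemma 3.** *Suppose that the row sums of $R$ are at most $1-\lambda$, where $0<\lambda\le1$. Let $X\sim N(0,I-R)$ and $\varepsilon=\sqrt\lambda/4$. Let $f,g$ be bounded, Borel and nondecreasing. If, for each $j$, at least one of $f,g$ is $\varepsilon$-dominated at $j$, then*

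$$\operatorname{Cov}(f(X),g(X))\le0 .$$

**Proof of Lemma 3.** If $f$ is $\varepsilon$-dominated at $j$, then for all $x\in\mathbb R^q$, $a>0$ and $c\in\mathbb R$,

$$d\mapsto f\big(x+d(ar_j-ce_j)\big)\quad\text{is }(\varepsilon/a)\text{-increasing}. \tag{4}$$

Indeed, increasing $d$ by at least $\varepsilon/a$ adds at least $\varepsilon r_j$, which outweighs the change in coordinate $j$.

*Step 1.* We first prove the conclusion under different numerical conditions: the row sums are at most $1/2$, and $\varepsilon=1/2$.

For $1\le j\le q+1$, let $P_j$ be the centered Gaussian law of a pair $(X,X')$ such that:

- each of $X$ and $X'$ has covariance $I-R$;
- $X'_i=X_i$ for $i\ge j$;
- $\operatorname{Cov}(X_i,X'_k)=0$ for $i,k<j$.

For $j\le q$, adjoin a standard normal variable $X_j^*$, jointly Gaussian with the pair, such that

$$\operatorname{Cov}(X_j^*,X'_i)=-R_{ij}\quad(i\ne j),\qquad \operatorname{Cov}(X_j^*,X_i)=0\quad(i\le j).$$

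These laws exist. In the list $X_1,\dots,X_q,X'_1,\dots,X'_{j-1},X_j^*$, each index occurs at most twice. Distinct members with indices $i,k$ have prescribed covariance $0$ or $-R_{ik}$. The prescribed matrix is thus diagonally dominant, hence positive semidefinite.

Let $M_j$ be the expectation of $f(X)g(X')$ under $P_j$. Then $M_1=Ef(X)g(X)$ and $M_{q+1}=Ef(X)\,Eg(X)$, so it suffices to show $M_j\le M_{j+1}$. Both laws are symmetric in $X$ and $X'$, so we may assume that $f$ is dominated at $j$.

Work under $P_j$, and let $X''$ be $X'$ with its $j$-th coordinate replaced by $X_j^*$. Then $X''\sim N(0,I-R)$. If $\max(i,k)>j$, the covariance of $X_i$ and $X''_k$ equals the corresponding cross-covariance of $P_{j+1}$. If $i,k\le j$, it is nonpositive, whereas that of $P_{j+1}$ is zero. Lemma 2 gives

$$Ef(X)g(X'')\le M_{j+1}. \tag{5}$$

Put $D=(X_j^*-X_j)/\sqrt2$ and $S=(X_j^*+X_j)/2$. The variable $D$ is standard normal. It is uncorrelated with $S$ and with every $X'_i$, $i\ne j$, and $E[DX]=(r_j-e_j)/\sqrt2$. Consequently,

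$$X=X^\circ+D(r_j-e_j)/\sqrt2,\qquad X''_j=S+D/\sqrt2,\qquad X'_j=S-D/\sqrt2,$$

where $\big(X^\circ,S,(X'_i)_{i\ne j}\big)$ is independent of $D$.

Condition on this last vector. By (4), $f(X)$ is a $(1/\sqrt2)$-increasing function of $D$. The difference $g(X'')-g(X')$ is an odd nondecreasing function of $D$. Lemma 1 gives $M_j\le Ef(X)g(X'')$, and (5) completes the step.

*Step 2.* Return to the hypotheses of the lemma. Write $X=\sqrt\lambda X^{(1)}+X^{(2)}$, where $X^{(1)},X^{(2)}$ are independent centered Gaussian vectors with covariances

$$I-R/2\qquad\text{and}\qquad(1-\lambda)I-(1-\lambda/2)R .$$

Both matrices are diagonally dominant. If $f$ is $\varepsilon$-dominated at $j$, then for every $y$ the function $x\mapsto f(y+\sqrt\lambda x)$ is $(1/2)$-dominated at $j$ relative to $R/2$. The same holds for $g$. By Step 1, the covariance conditional on $X^{(2)}$ is nonpositive. Hence

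$$\operatorname{Cov}(f(X),g(X))\le\operatorname{Cov}\big(F(X^{(2)}),G(X^{(2)})\big), \tag{6}$$

where $F(y)=Ef(y+\sqrt\lambda X^{(1)})$ and $G(y)=Eg(y+\sqrt\lambda X^{(1)})$. These functions are smooth and nondecreasing, with bounded derivatives.

We claim that, if $f$ is dominated at $j$, then

$$\partial_jF\le\frac12\sum_{i<j}R_{ij}\,\partial_iF\qquad\text{everywhere}. \tag{7}$$

Put $\sigma=\sqrt{\lambda/2}$ and write $\sqrt\lambda X^{(1)}=\sigma\Xi+X^{(3)}$, with independent $\Xi\sim N(0,I)$ and $X^{(3)}\sim N(0,\sigma^2(I-R))$. Let $v=r_j/2-e_j$, whose Euclidean norm satisfies $1\le|v|\le\sqrt5/2$, and let $D=\langle\Xi,v\rangle/|v|$. Differentiating the Gaussian density gives

$$\langle\nabla F(y),v\rangle=\frac{|v|}{\sigma}\,E\big[D\,f(y+X^{(3)}+\sigma\Xi)\big].$$

Condition on $X^{(3)}$ and on the component of $\Xi$ orthogonal to $v$. By (4), the factor involving $f$ is $\eta$-increasing in $D$, with

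$$\eta=2|v|\varepsilon/\sigma\le\sqrt{10}/4<4/5 .$$

Lemma 1 with $w(d)=d$ proves (7). The same argument applies to $G$.

Fix any $y,y'$ and write $F_i=\partial_iF(y)\ge0$ and $G_i=\partial_iG(y')\ge0$. Whichever function is dominated at $j$, we obtain

$$F_jG_j\le\frac12\sum_{i<j}R_{ij}(F_iG_j+F_jG_i).$$

Summing over $j$ gives $\sum_jF_jG_j\le\frac12\sum_{i,k}R_{ik}F_iG_k$. Therefore

$$(1-\lambda)\sum_jF_jG_j-(1-\lambda/2)\sum_{i,k}R_{ik}F_iG_k\le0 .$$

Apply Lemma 2 to compare $(X^{(2)},X^{(2)})$ with two independent copies of $X^{(2)}$. It shows that the right side of (6) is nonpositive. $\square$

**Proof of Theorem 1.** (i) Normalize the variance to 1 and put $a_k=-\operatorname{Cov}(Z_0,Z_k)\ge0$. Letting $n\to\infty$ in $n^{-1}\operatorname{Var}(Z_1+\dots+Z_n)\ge0$ gives $\sum_{k\ge1}a_k\le1/2$.

Up to a constant, the forecast error is $\sum_tu_tZ_t$, where $u_0=1$, $u_t=0$ for $t>0$, and at most $L$ other coefficients are nonzero. Its variance is

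$$\Big(1-2\sum_{k\ge1}a_k\Big)\sum_tu_t^2+\sum_{k\ge1}a_k\sum_t(u_t-u_{t+k})^2 .$$

In each inner sum, $t=0$ contributes 1. One of $u_{-k},\dots,u_{-(L+1)k}$ vanishes, so the terms with $t<0$ contribute at least $1/(L+1)$ by the Cauchy–Schwarz inequality. Since $\sum_tu_t^2\ge1$, the bound follows. Equality holds when $a_1=1/2$ and $u_{-i}=1-i/(L+1)$ for $0\le i\le L$.

(ii) Suppose that such an $m$ exists. Then $Z_0$ is bounded. Let $\alpha<\alpha'$ be the endpoints of its support, and let $K$ be the compact support of $(Z_1,\dots,Z_p)$. Iterating the recursion gives continuous functions $m_t$ with $Z_{p+t}=m_t(Z_1,\dots,Z_p)$ a.s.

Let $x$ maximize the sum of coordinates on $K$. For $\eta>0$, the increasing event $A_\eta=\{Z_i>x_i-\eta,\ 1\le i\le p\}$ has positive probability. On this event, $\max_i|Z_i-x_i|\le p\eta$ a.s. For $u>\alpha$, NA gives

$$P(Z_{p+t}>u\mid A_\eta)\le P(Z_0>u)<1 .$$

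Letting $\eta\to0$ shows that $m_t(x)=\alpha$ for every $t\ge1$.

By stationarity and continuity, $x^*=(m_1(x),\dots,m_p(x))=(\alpha,\dots,\alpha)$ lies in $K$. Moreover, $m(x^*)=m_{p+1}(x)=\alpha$. But $x^*$ minimizes the sum of coordinates on $K$, so the same argument applied to $\{-Z_t\}$ gives $m(x^*)=\alpha'$. This is a contradiction.

(iii) Let $F$ be the marginal distribution function. The variables $Q_t=\lceil MF(Z_t)\rceil$ are NA and uniform on $\{1,\dots,M\}$. Hence

$$P(Q_1=q_1,\dots,Q_n=q_n)\le P(Q_1\le q_1,\dots,Q_n\le q_n)\le\prod_{t=1}^n\frac{q_t}{M}.$$

Their entropy rate is thus at least $M^{-1}\sum_{q=1}^M\log(M/q)$, which tends to 1 as $M\to\infty$. $\square$

**Proof of Theorem 2.** *Step 1: an auxiliary Gaussian field.* Define $\lambda>0$ by $2\lambda=1-2\sum_{k\ge1}|\rho_k|$, and put $\varepsilon=\sqrt\lambda/4$. For $t\in\mathbb Z$ and $\ell\ge1$, let

$$c_\ell=\frac{\lambda\,2^{-\ell}}{2\ell^2},\qquad Q(t,\ell)=\{(t',\ell'):0<|t'-t|\le\ell,\ 0\le\ell'<\ell\}.$$

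Consider a centered Gaussian field $\{\beta_{t,\ell}:t\in\mathbb Z,\ \ell\ge0\}$ with unit variances such that $\beta_{t,0}=b_t$ and

$$\operatorname{Cov}(\beta_{t,\ell},\beta_v)=-c_\ell\qquad\text{for }\ell\ge1,\ v\in Q(t,\ell).$$

All covariances not yet specified are zero. We call $\ell$ the *level* of the site $(t,\ell)$.

The set $Q(t,\ell)$ has $2\ell^2$ elements, and a site of level below $\ell$ belongs to $2\ell$ of the sets $Q(\cdot,\ell)$. The absolute off-diagonal row sums are therefore at most

$$1-2\lambda+\sum_{\ell\ge1}2\ell^2c_\ell=1-\lambda .$$

Thus the field exists, it is stationary in $t$, and its finite-dimensional laws have positive densities.

Put $\delta_0=\delta$ and $\delta_\ell=\varepsilon c_\ell$ for $\ell\ge1$. Define an array $J$ of integer digits by $J_{t,\ell}=\lfloor\beta_{t,\ell}/\delta_\ell\rfloor$.

*Step 2: coding.* Give the space of integer arrays the product topology, and define the shift by $(\mathsf Sa)_{t,\ell}=a_{t+1,\ell}$. To an array $a$, attach the word

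$$\omega(a)=\Big(a_{0,0};\ \ a_{0,1},(a_v)_{v\in Q(0,1)};\ \ a_{0,2},(a_v)_{v\in Q(0,2)};\ \dots\Big),$$

where each $Q(0,\ell)$ is listed in a fixed order. Every entry of $a$ occurs in this word, and each $a_{0,\ell}$ occurs once. With $\preceq$ denoting lexicographic order, put

$$\Gamma(a)=P\big(\omega(J)\preceq\omega(a)\big).$$

Let $\omega^N$ be the word truncated just before $a_{0,N+1}$, and let $C_N(a)=\{a':\omega^N(a')=\omega^N(a)\}$. These sets are order intervals and form a neighborhood base at $a$. Since

$$P(J\in C_N(a))\le P(J_{0,N}=a_{0,N})\le\delta_N\to0,$$

the map $\Gamma$ is continuous and the law of $\omega(J)$ has no atoms. Lexicographically ordered integer sequences embed measurably and increasingly in $\mathbb R$, by nested intervals. Hence $\Gamma(J)$ is uniform on $(0,1)$.

Let $p_\pm>0$ be the probabilities of the events

$$\{J\in C_N(a),\ J_{0,N+1}=a_{0,N+1}\pm1\}.$$

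If $a'\notin C_N(a)$, then $|\Gamma(a')-\Gamma(a)|\ge\min(p_+,p_-)$. Thus $\Gamma$ is injective with continuous inverse. The same two events, with $N=0$, show that

$$\Phi(\delta a_{0,0})<\Gamma(a)<\Phi\big(\delta(a_{0,0}+1)\big). \tag{8}$$

It follows that $\zeta=\Phi^{-1}\circ\Gamma$ is a homeomorphism onto its image $\mathcal E$. This image is Borel, being an injective continuous image of a Polish space. It has full measure because $\zeta(J)$ is standard normal. Set

$$Z_t=\zeta(\mathsf S^tJ),\qquad T=\zeta\circ\mathsf S\circ\zeta^{-1}.$$

In view of (8), only negative association remains to be proved.

*Step 3: negative association.* Put $\Gamma_N(a)=P(\omega^N(J)\preceq\omega^N(a))$ and $U_t^N=\Gamma_N(\mathsf S^tJ)$. Since $|U_t^N-\Phi(Z_t)|\le\delta_N$, it suffices to show that $\{U_t^N\}$ is NA for each $N$.

Fix disjoint finite sets $A,B$ and bounded nondecreasing Borel functions of $(U_t^N)_{t\in A}$ and $(U_t^N)_{t\in B}$. Regard them as functions $f,g$ of the finitely many Gaussian coordinates involved. Each $U_t^N$ is a nondecreasing function of its truncated word, so $f,g$ are nondecreasing. Order the coordinates by *decreasing level*, breaking ties arbitrarily, and write their covariance matrix as $I-R$.

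Let $v=(t',\ell')$ with $t'\notin A$. We claim that $f$ is $\varepsilon$-dominated at $v$. Compare the truncated words at a time $t\in A$ produced by $x+ue_v$ and by $x+\varepsilon r_v$. Every digit, except possibly the one at site $v$, is at least as large in the second word.

Suppose that the digit at $v$ occurs in these words. Since $t\ne t'$, its first occurrence is in a list $Q(t,\ell)$ with $\ell>\ell'$, and this list is preceded by the digit at $(t,\ell)$. The vector $\varepsilon r_v$ raises coordinate $(t,\ell)$ by $\varepsilon c_\ell=\delta_\ell$, so it raises that digit by one. The second word is thus lexicographically at least as large in all cases, which proves the claim.

Likewise, $g$ is dominated at $v$ if $t'\notin B$. Since $A\cap B=\emptyset$, Lemma 3 gives $\operatorname{Cov}(f,g)\le0$. $\square$

**Proof of Theorem 3.** *(b) implies (a).* Take $b_t$ and $\delta$ as in (3), and put $J_t=\lfloor b_t/\delta\rfloor$. The cylinders

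$$[i_0,\dots,i_N]=\{x:T^tx\in\Delta_{i_t},\ 0\le t\le N\}$$

are nonempty open intervals. Since the branches increase, cylinders with the same $N$ lie on the line in lexicographic order.

Since $\mathbb I=\mathbb Z$, every $\Delta_i$ is bounded. Hence $[i_0,\dots,i_{N+1}]$ has compact closure inside $[i_0,\dots,i_N]$. By Assumption 2(iii), every such nested sequence shrinks to exactly one point.

Let $Z_t$ be the point determined by $(J_t,J_{t+1},\dots)$. This sequence is stationary and $Z_{t+1}=T(Z_t)$. Its marginal law has no atoms, because $J_0,J_2,J_4,\dots$ are independent copies of a nondegenerate variable. Only countably many points lack an infinite orbit, so every open interval contains a cylinder. Every cylinder has positive probability, so the marginal law has full support.

Let $Z_t^N$ be the left endpoint of $[J_t,\dots,J_{t+N}]$. Then $Z_t^N\to Z_t$, and it suffices to prove that $\{Z_t^N\}$ is NA. We apply Lemma 3 to $X_j=b_j/\sqrt{1+\theta^2}$, on a sufficiently long interval of indices in their natural order. The only nonzero entries of $R$ are adjacent to the diagonal, and we have

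$$R_{j-1,j}=\frac{\theta}{1+\theta^2},\qquad\lambda=\frac{(1-\theta)^2}{1+\theta^2}.$$

Adding $\varepsilon r_j$ raises $b_{j-1}$ by $\theta(1-\theta)/(4(1+\theta^2))\ge\delta$, so it strictly raises $J_{j-1}$. If $J_j$ occurs in $(J_t,\dots,J_{t+N})$ and $t\ne j$, then $J_{j-1}$ occurs before it. A nondecreasing function of $(Z_t^N)_{t\in A}$ is therefore nondecreasing in $X$ and $\varepsilon$-dominated at every $j\notin A$. Lemma 3 proves NA.

*(a) implies (b).* Let $u$ be the median of $Z_0$ and put $I_t=1\{Z_t>u\}-1/2$. By NA,

$$E\Big(\frac1N\sum_{t=2}^{N+1}I_t\Big)^2\le\frac1{4N}. \tag{9}$$

Suppose that $T$ decreases on a branch $\Delta$, with inverse $\psi:\mathbb R\to\Delta$. Put

$$V=\{(x,y):x>\psi(y)\},\qquad S_t=\{(x,Tx):x\in\Delta,\ T^tx>u\}.$$

Since $\psi$ is strictly decreasing, the indicator of $V\cup S_t$ is nondecreasing in both coordinates. The two sets are disjoint. For $t\ge2$, NA gives

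$$0\ge E\big[1_{V\cup S_t}(Z_0,Z_1)I_t\big]=E\Big[\Big(1_V(Z_0,Z_1)+\tfrac12 1_\Delta(Z_0)\Big)I_t\Big]+\tfrac14P(Z_0\in\Delta).$$

Averaging over $t$ and using (9), we obtain $P(Z_0\in\Delta)=0$. This contradicts full support, so all branches increase.

If $\mathbb I$ had a least element, then $T(x)\to-\infty$ as $x\to-\infty$. For sufficiently negative $x$,

$$P(Z_0\le x,\,Z_1\le u)=P(Z_0\le x)>P(Z_0\le x)\,P(Z_1\le u),$$

contrary to NA. A greatest element is excluded in the same way. $\square$

**Proof of Theorem 4.** Let $\tilde Z_t$ be the sequence constructed above for the map $\tan x$, with the given $\theta$ and $\delta$. Let $\tilde F$ and $F_b$ be the distribution functions of $\tilde Z_0$ and $b_0$. Then $\psi=F_b^{-1}\circ\tilde F$ is an increasing homeomorphism of $\mathbb R$. It maps $\Delta_i$ onto $(i\delta,(i+1)\delta)$, because $\tilde Z_0\in\Delta_{J_0}$.

Thus $Z_t=\psi(\tilde Z_t)$ is NA and has the required marginal law and rounded values. It satisfies $Z_{t+1}=T(Z_t)$ for $T=\psi\circ\tan\circ\,\psi^{-1}$. If $V_j$ is the first coordinate of $\chi_j$, then

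$$\chi_j=(V_j,TV_j,\dots,T^{L-1}V_j),\qquad Y_j=T^{L-1+s}V_j .$$

We use a counting argument of the type familiar from Kac's recurrence theorem [15]. Divide $[-B,B]$ into $M$ equal cells. Call an index $j$ *early* if $V_j\in[-B,B]$ and fewer than $k_n$ of $V_1,\dots,V_{j-1}$ lie in its cell. At most $k_nM$ indices are early. By stationarity, the probability that $j$ is early is nonincreasing in $j$. Hence

$$P(n+1\text{ is early})\le\frac{k_nM}{n+1}.$$

Take $B$ large and $M=\lfloor\gamma n/k_n\rfloor$ with $\gamma>0$ small. It follows that the $k_n$-th smallest of the distances $|V_j-V_{n+1}|$, $j\le n$, is $O_P(k_n/n)$.

Each $T^t$ is increasing on countably many intervals that cover almost all of $\mathbb R$, so it is differentiable almost everywhere. For almost every $x$, there is therefore a finite $C(x)\ge1$ such that

$$|T^tx'-T^tx|\le C(x)|x'-x|\qquad\text{for }|x'-x|\le1/C(x),\ 0\le t<2L. \tag{10}$$

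The law of $V_{n+1}$ is a fixed Gaussian law, so $C(V_{n+1})=O_P(1)$. By (10), $H_{n,k_n}=O_P(k_n/n)$.

For every $j$ with positive weight in (2), $|V_j-V_{n+1}|$ is at most a constant multiple of $H_{n,k_n}$. A second use of (10) gives $|Y_j-Y_{n+1}|=O_P(k_n/n)$, uniformly over these $j$. Averaging completes the proof. $\square$

**Proof of Corollary 1.** Let $U_t=\Phi(Z_t)$, with $Z_t$ from Theorem 2. Put $W_t=U_t+\sigma\xi_t$, where $\sigma>0$ and the noise is independent of $\{U_t\}$. This sequence is stationary and NA, with variance at least $1/12$. Its regression operator is

$$m(x)=\frac{E[U_{L+s}\pi_x]}{E\pi_x},\qquad\pi_x=\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^L(x_i-U_i)^2\Big).$$

Thus $0\le m\le1$. Moreover, $\sigma^2\partial_im(x)$ is the covariance of $U_{L+s}$ and $U_i$ under the law weighted by $\pi_x$. Hence $|\partial_im|\le1/(4\sigma^2)$.

Since $U_{L+s}$ is a Borel function of $U_L$, there is a bounded continuous $h$ with $E(U_{L+s}-h(U_L))^2<\eta/12$. For small $\sigma$, also $E(W_{L+s}-h(W_L))^2<\eta/12$. The conditional mean has no larger squared error. $\square$

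## 5. Conclusions and Future Research

Negative association limits linear forecasts to half of the variance, but it places no such limit on nonlinear forecasts. Under Assumption 1, readings at a fixed precision cannot distinguish a Gaussian NA series from a deterministic NA series. Among full-branch maps, those that produce NA series with nonatomic, fully supported marginals are exactly the maps with increasing branches and no first or last branch.

Three questions are left open here. The first is whether Theorem 2 holds in the boundary case $\sum_{k\ge1}\rho_k=-1/2$. The second is the infimum of the entropy over stationary NA sequences with nonatomic marginals. It is at least 1 by Theorem 1, and it is finite because the digits in the proof of Theorem 3 have finite entropy and generate the sequence. The third is the best trade-off between the Lipschitz constant and the forecast error in Corollary 1.

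## Abbreviations

| Abbreviation | Meaning |
|---|---|
| NA | Negatively associated |
| kNN | k-nearest neighbor |
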